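\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Small-time stabilization without waiting for the clock: settling-time exponents for the unicycle and the slider}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The periodic feedback laws with which d'Andr\'ea-Novel, Coron and Perruquetti stabilize the unicycle and the slider need at least half a period for some arbitrarily small initial states. For both systems, written in adapted coordinates, we construct time-varying feedback laws, continuous in the state, whose closed loop is homogeneous of degree $\kappa<0$ and whose local settling time is $O(\varrho^{|\kappa|})$ from every initial time. Here $\varrho$ is the homogeneous norm of the initial state. This rate is the best possible for that degree, and it is reached with arbitrarily slow time variation. In the other direction, if a homogeneous closed loop in dimension $n\geq2$ violates Brockett's condition and is of class $C^2$ away from the origin, the power of $\varrho$ cannot exceed $(1-\frac1{2n-2})|\kappa|$. For the unicycle the resulting value $\frac34|\kappa|$ is attained, by a periodic feedback law with one jump in time per period.
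\end{abstract}

\section{Introduction}
The unicycle and the slider cannot be stabilized by continuous stationary feedback laws. In \cite{ACP}, d'Andr\'ea-Novel, Coron and Perruquetti stabilize them in finite time by alternating two stationary laws built from homogeneous systems of negative degree. The period can be chosen freely, but once it is fixed some arbitrarily small initial states must wait for the switch. By contrast, an asymptotically stable stationary system, homogeneous of degree $\kappa<0$, settles from a state of homogeneous norm $\varrho$ in time $O(\varrho^{|\kappa|})$.

We ask how much of this property a time-varying homogeneous feedback law can recover: for which $\theta$ can the local settling time be $O(\varrho^{\theta|\kappa|})$, uniformly in the initial time? As in \cite{ACP}, feedback laws are continuous in the state and piecewise continuous in time. With no further regularity requirement, the best value is $\theta=1$ for both vehicles. For laws which are $C^2$ away from the origin between their jump times, the best value is exactly $3/4$ for the unicycle, and $\theta\leq9/10$ for the slider. The constructions use the coordinates and weights specified below, while the lower bound on the settling time holds for all weights.

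Section~\ref{sec-models} presents the two models and earlier work. Section~\ref{sec-general} contains the definitions and the lower bound. The feedback laws are constructed in Section~\ref{sec-unicycle} for the unicycle and in Section~\ref{sec-slider} for the slider.

\section{Models and stabilizability properties}\label{sec-models}

\paragraph{The unicycle robot}
The equations are $\dot x=v_1\cos\psi$, $\dot y=v_1\sin\psi$, $\dot\psi=\Omega$, with $(x,y,\psi)\in\R^3$. The classical global change of state and control
\begin{gather*}
z_1=x\cos\psi+y\sin\psi,\quad z_2=\psi,\quad z_3=2(x\sin\psi-y\cos\psi)-z_1z_2,\\
u_1=v_1-(x\sin\psi-y\cos\psi)\Omega,\quad u_2=\Omega
\end{gather*}
turns them into Brockett's integrator
\begin{equation}\label{uni}
\dot z_1=u_1,\quad \dot z_2=u_2,\quad \dot z_3=z_1u_2-z_2u_1 .
\end{equation}

\paragraph{The slider}
The equations are $m\ddot x=\tau_1\cos\psi$, $m\ddot y=\tau_1\sin\psi$, $I\ddot\psi=\tau_2$. For $|\psi|<\pi/2$, set $\varphi=\tan\psi$, $u_1=\tau_1\cos\psi/m$ and $u_2=(1+\varphi^2)(\tau_2/I+2\varphi\dot\psi^2)$. Then
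\begin{equation}\label{sli}
\ddot x=u_1,\quad \ddot y=u_1\varphi,\quad \ddot\varphi=u_2 .
\end{equation}
This is the quadratic approximation used in \cite{ACP}, but in these variables it is exact.

\subsection{Stabilizability properties}
If the origin is asymptotically stable for a continuous stationary vector field, the image of this field is a neighborhood of $0$ \cite{Brockett,Zabczyk}. This is Brockett's condition. No closed loop of \eqref{uni} satisfies it, since $\dot z_1=\dot z_2=0$ forces $\dot z_3=0$. The same is true for \eqref{sli}, where $\ddot x=0$ forces $\ddot y=0$.

Time-periodic feedback removes this obstruction \cite{Samson,Coron92}, and homogeneity of degree zero gives exponential convergence \cite{MM,MS}. Practical hyperexponential stabilization of driftless systems by sampled feedback was obtained recently in \cite{GHZ}. Finite-time stabilization by periodic feedback goes back to Coron \cite{Coron95}; explicit constructions are given in \cite{Guilleron,CR,ACP}. In these works, as in prescribed-time designs \cite{ZZHD}, a time is chosen first and the feedback law depends on it. Hybrid laws can be close to time-optimal for \eqref{uni} \cite{PT}, but they are not continuous in the state. We know of no earlier law for either vehicle which is continuous in the state and whose settling time tends to zero with the initial state, and of no earlier bound like Theorem~\ref{thm-lower}.

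\section{Small-time stabilization}\label{sec-general}
Given positive weights $r_1,\dots,r_n$, let $\Lambda_\lambda X=(\lambda^{r_1}X_1,\dots,\lambda^{r_n}X_n)$. A function $h$ is homogeneous of degree $\alpha$ if $h\circ\Lambda_\lambda=\lambda^\alpha h$ for all $\lambda>0$. A vector field $F(t,X)$ is homogeneous of degree $\kappa$ if each $F_i(t,\cdot)$ is homogeneous of degree $r_i+\kappa$. A homogeneous norm $\rho$ is a continuous positive definite function, homogeneous of degree $1$. Any two such norms are equivalent. We write $\{s\}^\alpha=\sgn(s)|s|^\alpha$, and $C$ denotes positive constants which may change from line to line. Solutions need not be unique, and stability statements concern all of them.

\begin{definition}\label{def-exp}
Let $\kappa<0$ be fixed and let $\theta>0$. The origin is \emph{small-time stable with exponent $\theta$} if there exist $C$ and $\varrho_0>0$ such that, for every $s\geq0$, every solution with $\rho(X(s))\leq\varrho\leq\varrho_0$ satisfies
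\[
\rho(X(t))\leq C\varrho\ \text{ for }t\geq s,\qquad X(t)=0\ \text{ for }t\geq s+C\varrho^{\theta|\kappa|}.
\]
\end{definition}

For a locally bounded field of degree $\kappa$ one has $\theta\leq1$. Indeed, if $\rho$ is smooth away from $0$, then $\rho^{|\kappa|}$ has bounded derivative along solutions on bounded time intervals. For stationary systems the value $1$ is automatic.

\begin{theorem}[\cite{Rosier}, see also \cite{BB05}]\label{thm-rosier}
Let $F$ be a continuous stationary vector field, homogeneous of degree $\kappa<0$, for which $0$ is asymptotically stable. There is a positive definite homogeneous $C^1$ function $W$ of positive degree with $\nabla W\cdot F<0$ outside $0$. Consequently $0$ is small-time stable with exponent $1$, with $\varrho_0=+\infty$.
\end{theorem}

\begin{remark}
A law for \eqref{uni} or \eqref{sli} which is stationary on some time interval has no exponent $\theta>0$, since that stationary piece would be asymptotically stabilizing. With the $T$-periodic laws of \cite{ACP}, for instance, a vehicle at rest on the $x$-axis at time $0$ stands still until time $T/2$.
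\end{remark}

Our laws depend on time through one parameter. A \emph{clock} is a function $c:[0,+\infty)\to\R$ which is either of class $C^2$ with bounded derivative, or $T$-periodic and equal on $[0,T)$ to a function in $C^2([0,T])$. In the second case the multiples of $T$ are called jump times, and conditions on $\dot c,\ddot c$ refer to that $C^2$ function.

\begin{lemma}\label{lem-red}
Consider $\dot X=F(c(t),X)$, where $F$ is continuous and $c$ is a clock. Assume that every solution $X:[s,s']\to\R^n\setminus\{0\}$, with no jump time in $(s,s')$ and with $\varrho:=\rho(X(s))\leq\varrho_0$, satisfies
\begin{equation}\label{red}
\max_{[s,s']}\rho(X)\leq C\varrho,\qquad s'-s\leq C\varrho^{\theta|\kappa|}.
\end{equation}
Then $0$ is small-time stable with exponent $\theta$. If there is no jump time, the constants are unchanged.
\end{lemma}
\noindent\textbf{Proof.} No solution leaves $0$: if $X(t_1)=0$ and $X\neq0$ on a short interval $(t_1,t_2]$, the first bound on $[t,t_2]$ with $t\downarrow t_1$ gives $X(t_2)=0$. If a jump occurs before a solution reaches $0$, apply \eqref{red} again from the jump time. For small $\varrho$ the solution vanishes before the next jump. \hfill$\Box$

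\subsection{A lower bound for the settling time}

\begin{theorem}\label{thm-lower}
Let $n\geq2$, $\kappa<0$, and let $J$ be an open interval. Let $F:J\times\R^n\to\R^n$ be continuous, homogeneous of degree $\kappa$, and of class $C^2$ on $J\times(\R^n\setminus\{0\})$. Assume that $F(t,\cdot)$ violates Brockett's condition for every $t\in J$. Let $R:J\times\R^n\to\R^n$ be continuous, with $|R_i(t,X)|\leq C\rho(X)^{r_i}$ for $\rho(X)\leq1$. Set
\[
\theta_n:=1-\frac1{2(n-1)}.
\]
Then, for almost every $s\in J$, there is $\gamma>0$ such that, for every small $\varrho>0$, the system $\dot X=F(t,X)+R(t,X)$ has a solution with $\rho(X(s))\leq\varrho$ which does not vanish on $[s,s+\gamma\varrho^{\theta_n|\kappa|}]$.
\end{theorem}

\begin{remark}\label{rem-lower}
We have $\theta_3=3/4$ and $\theta_6=9/10$. With $R=0$ the theorem applies to \eqref{uni} and \eqref{sli}. The term $R$ covers the approach of \cite{ACP}, in which a homogeneous law designed for the quadratic approximation is applied to the trigonometric model. If $r$ is the weight of $\psi$, then $r+\kappa>0$ and the error is $R_i=O(\rho^{r_i+\kappa+2r})$.
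\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm-lower}.}
\emph{Step 1: an invariant ray of the frozen system.} Take for $\rho$ the homogeneous norm whose unit sphere is the Euclidean sphere $S$, and let $d=n-1$. The field $E(X)=(r_1X_1,\dots,r_nX_n)$ is transverse to $S$. On $J\times S$ write $F=\bar F+AE$, with $\bar F$ tangent to $S$ and $A$ scalar. Put $X=\Lambda_\rho\xi$ with $\xi\in S$, $q=\rho^{|\kappa|}$ and $d\tau=dt/q$. With primes denoting $d/d\tau$, the system reads
\begin{equation}\label{polar}
\xi'=\bar F(t,\xi)+O(q),\qquad q'=|\kappa|q\tilde A,\qquad t'=q,\qquad \tilde A=A(t,\xi)+O(q),
\end{equation}
for $0<q\leq1$. The terms $O(q)$ are continuous functions of $(t,q,\xi)$.

For every $s\in J$ there is $\xi_0\in S$ with $\bar F(s,\xi_0)=0$ and $a:=A(s,\xi_0)\geq0$. Otherwise the linear homotopy from $F(s,\cdot)$ to $-E$ does not vanish on $S$. Then $F(s,\cdot)$ has degree $(-1)^n$ on the unit ball and satisfies Brockett's condition.

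\emph{Step 2: choice of $s$.} The zeros of $\bar F$ at which its derivative with respect to $(t,\xi)$ has rank $d$ form a $C^2$ curve. By Sard's theorem, almost every $s$ is a regular value of the function $t$ on this curve. Fix such an $s$ and a point $\xi_0$ as above. In a chart centered at $\xi_0$, let $M=\partial_\xi\bar F(s,0)$ and $b=\partial_t\bar F(s,0)$. The choice of $s$ excludes the case where $\dim\ker M=1$ and $b\notin\operatorname{Im}M$. Two cases remain.
\begin{itemize}
\item If $b\in\operatorname{Im}M$, choose $\beta$ with $M\beta+b=0$, and set $k=d$, $\iota=2$.
\item Otherwise $\dim\ker M\geq2$. Set $\beta=0$, $k=d-1$, $\iota=1$.
\end{itemize}
In both cases $k\geq1$ bounds the sizes of the Jordan blocks of $M$. With $\xi=(t-s)\beta+\eta$, Taylor's formula turns the first equation of \eqref{polar} into
\begin{equation}\label{taylor}
\eta'=M\eta+f(t,q,\eta),\qquad |f|\leq C\left(|\eta|^2+q+|t-s|^\iota\right).
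\end{equation}
Let $\mathcal G$ be the right inverse of $d/d\tau-M$ on $[0,L]$ given by Lemma~\ref{lem-green}, so that $\|\mathcal G\|\leq CL^k$. Let $\varepsilon=\varrho^{|\kappa|}$. Below, $\delta\in(0,1)$ is small and fixed, $C$ does not depend on $\delta$ or $\varepsilon$, and $\varepsilon$ is so small that $L\geq1$.

\emph{Step 3: the case $a=0$.} Let $L=\delta\varepsilon^{-1/(2d)}$. Consider the closed convex set of continuous triples $(\eta,q,t)$ on $[0,L]$ with
\[
|\eta|\leq\delta L^{-k},\qquad \varepsilon/2\leq q\leq2\varepsilon,\qquad 0\leq t-s\leq2\varepsilon L,
\]
and the continuous compact map
\begin{equation}\label{map}
(\eta,q,t)\mapsto\left(\mathcal Gf,\ \ \varepsilon\exp\Big(|\kappa|\int_0^\tau\tilde A\Big),\ \ s+\int_0^\tau q\right).
\end{equation}
Since $\varepsilon=\delta^{2d}L^{-2d}$, both $\varepsilon$ and $(\varepsilon L)^\iota$ are at most $\delta^2L^{-2k}$. Hence $|\mathcal Gf|\leq C\delta^2L^{-k}$ by \eqref{taylor}. Moreover $\int_0^L|\tilde A|\leq CL(\delta L^{-k}+\varepsilon L)\leq C\delta$. For small $\delta$ the set is thus mapped into itself, and Schauder's theorem gives a solution of \eqref{polar}. It starts at $t=s$ with $\rho=\varrho$ and remains nonzero for a time at least $\varepsilon L/2=\delta\varepsilon^{\theta_n}/2$.

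\emph{Step 4: the case $a>0$.} Let $\alpha=|\kappa|a/2$, $L=\alpha^{-1}\log(1/\varepsilon)$ and $q_1=\delta^2L^{-2k}$. Use the set
\[
|\eta|\leq\delta L^{-k},\qquad q_1e^{3\alpha(\tau-L)}\leq q\leq q_1e^{\alpha(\tau-L)},\qquad0\leq t-s\leq q_1/\alpha,
\]
and replace the second component of \eqref{map} by $q_1\exp(-|\kappa|\int_\tau^L\tilde A)$. Again $|\mathcal Gf|\leq C\delta^2L^{-k}$, and $|\tilde A-a|\leq a/2$ for small $\delta$. So there is a fixed point. This solution has $q(0)\leq\varepsilon$ and remains nonzero for a time at least $q_1/C$, which exceeds $\varepsilon^{\theta_n}$ for small $\varepsilon$. \hfill$\Box$

\section{Small-time stabilization of the unicycle robot}\label{sec-unicycle}
Our law follows the horizontal gradient of a function $H$ of degree $0$, with an inward radial correction. For a frozen clock, the closed loop has two rays of equilibria. We arrange that both lie in the level set $H=0$, and that the clock makes $H$ increase strictly, so that no solution can stay there. Near these rays the angular motion is modeled on Takens' nilpotent singularity \cite{Takens}, $\eta''=\eta^2+\varepsilon$, with $\varepsilon\approx\rho^{|\kappa|}|\dot c|$. The time scale $\varepsilon^{-1/4}$ of this equation explains the exponent $3/4$.

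Take the weights $(1,1,2)$ and $\kappa\in(-1,0)$. Write \eqref{uni} as $\dot z=u_1f_1+u_2f_2$, with $f_1=\partial_1-z_2\partial_3$ and $f_2=\partial_2+z_1\partial_3$. For $z\neq0$, $c\in[0,1/10]$ and $K\geq1$, let
\begin{gather}
\rho=\left((z_1^2+z_2^2)^2+26z_3^2\right)^{1/4},\qquad (a,b,\zeta)=\left(z_1/\rho,\ z_2/\rho,\ z_3/\rho^2\right),\nonumber\\
H=a-c+(1+a-c)\,b\zeta+(1+6c-c^2)\,\zeta^2,\nonumber\\
G=\rho\,(f_1H,f_2H),\qquad V=KG-(a-c)^2(a,b),\nonumber\\
u=\rho^{1+\kappa}|V|^{\mu-1}V,\label{law-uni}
\end{gather}
where $\mu\in(0,1]$, and $u=0$ if $z=0$ or $V=0$. This law is continuous in $(c,z)$, and the closed loop is homogeneous of degree $\kappa$. For $\mu=1$ it is analytic away from $z=0$.

\begin{theorem}\label{thm-uni}
There is $K_0$ such that the following holds for \eqref{uni}, \eqref{law-uni}, for every $K\geq K_0$, every $\kappa\in(-1,0)$ and every clock with values in $[0,1/10]$.
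\begin{itemize}
\item[(i)] If $0<\mu<1/2$ and $\dot c<0$, the origin is small-time stable with exponent $1$. If the clock has no jump time, then $\varrho_0=+\infty$ and $C$ does not depend on the clock.
\item[(ii)] If $1/2<\mu\leq1$ and $\sup\dot c<0$, the origin is small-time stable with exponent $3/(2+2\mu)$.
\end{itemize}
\end{theorem}

Take $\mu=1$ and the periodic clock equal to $(1-t/T)/10$ on $[0,T)$. Together with Theorem~\ref{thm-lower}, this gives the sharp exponent.

\begin{corollary}
Let $\kappa\in(-1,0)$ and $T>0$. Consider the $T$-periodic laws for \eqref{uni} which are piecewise continuous in time, continuous in the state, of class $C^2$ away from $z=0$ between their jump times, and whose closed loop is homogeneous of degree $\kappa$ for the weights $(1,1,2)$. The largest exponent achieved in this class is $3/4$.
\end{corollary}

\begin{remark}
In (i) one may take $c(t)=\epsilon e^{-t}$ with any $\epsilon\in(0,1/10]$. The law is then continuous in $(t,z)$ and converges to a stationary law, which cannot be stabilizing. Yet the bound on the settling time depends neither on $\epsilon$ nor on the initial time. There is no contradiction, because the limit system has nonunique solutions.
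\end{remark}

Let $\eta=b\zeta$ and $Y=\rho(V_1f_1+V_2f_2)$, so that the closed loop is $\dot z=\rho^\kappa|V|^{\mu-1}Y$. Derivatives along $Y$ are taken with $c$ fixed.

\begin{lemma}\label{lem-H}
For every large $K$ there is $C$ such that, for $c\in[0,1/10]$ and $z\neq0$, one has $YH\geq0$, $\partial_cH\leq-1/2$, and
\begin{align}
&|V|^2\leq C\,YH,\quad |H|+|\eta|\leq C|V|,\quad |Y\eta-K(1-c^2)H|\leq C|V|^2&&\text{if }|H|\leq1/2,\label{mid}\\
&|V|\geq1/C,\quad Y\log\rho\leq-1/2+C\,YH&&\text{if }|H|\geq1/2.\label{out}
\end{align}
\end{lemma}
\noindent\textbf{Proof.}
All these quantities have degree $0$, so we work on $S=\{\rho=1\}$. Set $q=a^2+b^2$, $h=1+a-c$ and $l=1+6c-c^2$. Then $q^2+26\zeta^2=1$, $|h|\leq2$, $1\leq l\leq1.6$ and $|b\zeta|<1/5$. In particular
\[
\partial_cH=-1-b\zeta+(6-2c)\zeta^2\leq-1+\tfrac15+\tfrac6{26}<-\tfrac12 .
\]
Let $P=z_1f_1+z_2f_2=z_1\partial_1+z_2\partial_2$ and $Q=z_1f_2-z_2f_1$. Euler's identity and the definitions give
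\begin{gather}
PH=-2z_3\partial_3H,\qquad q|G|^2=(PH)^2+(QH)^2,\qquad YH=G\cdot V=K|G|^2-(a-c)^2PH,\label{ids}\\
Y=\frac Kq\big((PH)P+(QH)Q\big)-(a-c)^2P\quad\text{where }q\neq0.\label{Ydec}
\end{gather}

\emph{Step 1: the zeros of $G$.} Suppose $G=0$ and $\zeta\neq0$. Then $\partial_3H=0$ by \eqref{ids}, so $dH=0$. Hence there is a Lagrange multiplier $\lambda$ with
\[
1+b\zeta=\lambda qa,\qquad h\zeta=\lambda qb,\qquad hb+2l\zeta=13\lambda\zeta .
\]
The first equation gives $|\lambda|\geq|\lambda q|\geq4/5$. The other two give $13\lambda=h^2/(\lambda q)+2l$. Therefore $10.4\leq5+3.2$, which is false.

On the circle $\zeta=0$ we have $PH=0$. The integral curve of $Q$ through $(a,b,0)=(\cos\phi,\sin\phi,0)$ is $\sigma\mapsto(\cos(\phi+\sigma),\sin(\phi+\sigma),\sigma)$. Along it $\rho^{-1}=1-\frac{13}2\sigma^2+O(\sigma^4)$, and
\begin{equation}\label{expansion}
H=a-c+(a-c)b\,\sigma+(l+ha-b^2-7a)\,\sigma^2+O(\sigma^3),
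\end{equation}
with coefficients evaluated at $\sigma=0$. Thus $QH=(a-c)b$ on the circle, and $G$ vanishes exactly at
\[
A_\pm=(\pm1,0,0),\qquad B_\pm=(c,\beta,0),\quad\beta=\pm\sqrt{1-c^2}.
\]
Below, $\Delta$ is the distance on $S$ to the point under study, and all estimates are uniform in $c$.

\emph{Step 2: the points $B_\pm$.} On $\zeta=0$ we have $H=a-c$, so $(H,\zeta)$ are local coordinates on $S$. At $B_\pm$ we have $QH=0$ and $Q\zeta=1$, so $Q$ acts there as $\partial_\zeta$ on functions of degree $0$. The coefficient of $\sigma^2$ in \eqref{expansion} vanishes for $a=c$, which means $Q(QH)=0$ at $B_\pm$. Since $QH=bH$ on $\zeta=0$, and $\partial_3H=\beta$ at $B_\pm$, we get
\[
QH=\beta H+O(\Delta^2),\qquad PH=-2\beta\zeta+O(\Delta^2).
\]
Also $(a-c)^2=O(\Delta^2)$. By \eqref{ids}, on a neighborhood independent of $K\geq1$, $|V|$ is comparable to $\Delta$ and $YH$ to $\Delta^2$, with constants depending on $K$. Since $P\eta=O(\Delta)$ and $Q\eta=\beta+O(\Delta)$, \eqref{Ydec} gives $Y\eta=K\beta^2H+O(\Delta^2)$. This proves \eqref{mid} near $B_\pm$.

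\emph{Step 3: the points $A_\pm$.} Use the coordinates $(b,\zeta)$, and let $h_+=2-c$, $h_-=-c$. Then
\[
H=\pm1-c\mp\tfrac12b^2+h_\pm b\zeta+\left(l\mp\tfrac{13}2\right)\zeta^2+O(\Delta^3).
\]
At $A_\pm$ we have $Qb=\pm1$ and $Q\zeta=1$. Hence
\begin{align*}
QH&=(h_\pm-1)b+(2l\pm h_\pm\mp13)\zeta+O(\Delta^2),\\
-PH&=2\zeta\big(h_\pm b+(2l\mp13)\zeta\big)+O(\Delta^3).
\end{align*}
The linear part of $QH$ vanishes on the line $b=m_\pm\zeta$, where
\[
m_+=\frac{11+c-2l}{1-c}>7,\qquad m_-=\frac{13+c+2l}{1+c}>7.
\]
On this line the quadratic part of $-PH$ is $2(m_\pm\mp h_\pm)\zeta^2\geq10\zeta^2$. By \eqref{ids} and compactness, the quadratic part of $YH$ is positive definite for some $K=K_1$ and all $c$. As $YH$ is nondecreasing in $K$, it is positive on a fixed punctured neighborhood of $A_\pm$ for all $K\geq K_1$. At $A_\pm$ itself, $|H|\geq0.9$, $V\neq0$ and $Y\log\rho=-(a-c)^2\leq-0.81$. This proves \eqref{out} near $A_\pm$.

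\emph{Step 4.} Outside these fixed neighborhoods $|G|$ is bounded below. So, for large $K$, $YH>0$ everywhere except at the four points. Away from these points $YH$ and $|V|$ are bounded below, and \eqref{mid}, \eqref{out} follow by compactness. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm-uni}.}
We check \eqref{red} for a solution which does not vanish on an interval $J=[s,s']$ with no jump time in its interior. By Lemma~\ref{lem-H},
\begin{equation}\label{Hdot}
\dot H\geq|\dot c|/2>0 .
\end{equation}
So $J$ splits into three consecutive, possibly empty, intervals $J_-$, $J_0$, $J_+$, on which $H<-1/2$, $|H|\leq1/2$ and $H>1/2$ respectively. Moreover $H$ vanishes at most once. Where $H\neq0$ we have $V\neq0$, and we use the time $d\tau=\rho^\kappa|V|^{\mu-1}dt$. In this time $z'=Y$ and $H'\geq YH$.

On $J_\pm$, \eqref{out} gives $(\log\rho)'\leq-1/2+CH'$, and $H$ is bounded. If $\rho_\pm$ is the value of $\rho$ at the beginning of $J_\pm$, and $\tau$ is counted from there, then
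\begin{equation}\label{Jpm}
\rho\leq C\rho_\pm e^{-\tau/2},\qquad |J_\pm|=\int\rho^{|\kappa|}|V|^{1-\mu}\,d\tau\leq C\rho_\pm^{|\kappa|}.
\end{equation}

Up to one point, $J_0$ is the union of the intervals $\{\lambda<H\leq2\lambda\}$ and $\{\lambda<-H\leq2\lambda\}$, with $\lambda=2^{-i}$, $i\geq2$. Let $I$ be one of them and let $L$ be its length in the time $\tau$. The first inequality of \eqref{mid} gives
\begin{equation}\label{V2}
\int_I|V|^2\,d\tau\leq C\lambda .
\end{equation}
The third then gives $|\eta(\tau+L/2)-\eta(\tau)|\geq K\lambda L/4-C\lambda$ for $\tau$ in the first half of $I$. Hence either $L\leq C$, or $\lambda^2L^3\leq C\int_I\eta^2\,d\tau\leq C\lambda$. In both cases
\begin{equation}\label{Lbound}
L\leq C\lambda^{-1/3}.
\end{equation}
Since $|Y\log\rho|\leq C|V|$, the variation of $\log\rho$ on $I$ is at most $C(\lambda L)^{1/2}\leq C\lambda^{1/3}$. These bounds are summable over $i$. With \eqref{Jpm}, this shows $\rho\leq C\varrho$ on all of $J$.

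H\"older's inequality, \eqref{V2} and \eqref{Lbound} now bound the length of $I$ in the time $t$:
\[
|I|\leq C\varrho^{|\kappa|}\int_I|V|^{1-\mu}\,d\tau\leq C\varrho^{|\kappa|}\lambda^{(1-\mu)/2}L^{(1+\mu)/2}\leq C\varrho^{|\kappa|}\lambda^{(1-2\mu)/3}.
\]
If $\mu<1/2$, summation gives $|J|\leq C\varrho^{|\kappa|}$. No constant depends on the clock or on $\varrho$, so (i) follows from Lemma~\ref{lem-red}.

If $\mu>1/2$, let $\varrho\leq1$ and $\lambda_0=\varrho^{3|\kappa|/(2+2\mu)}$. The intervals with $2\lambda>\lambda_0$ have total length at most $C\varrho^{|\kappa|}\lambda_0^{(1-2\mu)/3}=C\lambda_0$. By \eqref{Hdot}, the time spent in $\{|H|\leq\lambda_0\}$ is at most $4\lambda_0/\inf|\dot c|$. Thus $|J|\leq C\lambda_0$, and (ii) follows. \hfill$\Box$

\section{Small-time stabilization of the slider}\label{sec-slider}
We first choose accelerations $(U,\Psi)$ which would stabilize a fully actuated point $(x,y)$. The slider realizes them with $u_1=U$ and $\varphi=\Psi/U$, except near $U=0$. Near the equilibria we aim the thrust along the parabolas $y/x^2=\mathrm{const}$, which makes a lateral velocity monotone. This velocity plays the role of $H$, and the clock now has to accelerate. Finally the two integrators driving $\varphi$ are added by high gain, in the spirit of \cite{MS,ACP}.

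Let $\kappa\in(-1/2,0)$. Write $v=\dot x$, $w=\dot y$, $\omega=\dot\varphi$ and $\xi=(x,v,y,w)$. The state $X=(\xi,\varphi,\omega)$ has the weights $(1,1+\kappa,2,2+\kappa,1,1+\kappa)$. Set $p=2/(1+\kappa)$, $\nu=(1+2\kappa)/2$ and
\[
N=\max\left(|x|,|v|^{1/(1+\kappa)},|y|^{1/2},|w|^{1/(2+\kappa)}\right).
\]
For $c\in[1,2]$ define
\begin{gather*}
\Phi=y-c\{x\}^2-\tfrac12\min\left(x^2,|v|^p\right)\sgn v,\qquad U=\{\Phi\}^\nu,\\
\Psi=-\{y\}^{1+\kappa}-\tfrac12\min\left(|y|^{1+\kappa},|w|^{(2+2\kappa)/(2+\kappa)}\right)\sgn w .
\end{gather*}
Let $\chi(s)=\min(1,\max(0,s-1))$. For $\delta>0$ define the cut-off functions
\[
\chi_0=\chi\Big(\frac{|\Phi|}{\delta N^2}\Big),\qquad\chi_1=\chi\Big(\frac{9|x|}N\Big),\qquad\chi_2=\chi\Big(\frac{9|x|}{\max(N,|\varphi|)}\Big),
\]
and let
\begin{gather*}
\bar\varphi=\chi_0\frac\Psi U+(1-\chi_0)\chi_1\frac{2y}x,\qquad\bar\omega=\chi_1\frac{2(wx-yv)}{x^2},\\
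\bar u=\chi_2\left(\frac{2U(\varphi x-y)}{x^2}-\frac{4v(wx-yv)}{x^3}\right).
\end{gather*}
A term is set to zero where its cut-off vanishes or $\xi=0$. These three functions are continuous, and are bounded by $CN$, $CN^{1+\kappa}$ and $CN^{1+2\kappa}$ respectively. Without their cut-offs, $\bar\omega$ and $\bar u$ are the first two derivatives of $2y/x$ along \eqref{sli} when $u_1=U$. With
\begin{equation}\label{defg}
g(e_1,e_2)=-\{e_1\}^{1+2\kappa}-\{e_2\}^{(1+2\kappa)/(1+\kappa)},
\end{equation}
our feedback law is
\begin{equation}\label{law-sli}
u_1=U,\qquad u_2=\bar u+K^2g\Big(\varphi-\bar\varphi,\frac{\omega-\bar\omega}K\Big).
\end{equation}
It is continuous in $(c,X)$. The closed loop is homogeneous of degree $\kappa$ and invariant under $(\xi,\varphi,\omega)\mapsto(-\xi,\varphi,\omega)$.

\begin{theorem}\label{thm-sli}
Let $\kappa\in(-1/2,0)$. For every small $\delta>0$ there is $K_0$ such that, for every $K\geq K_0$ and every clock with values in $[1,2]$ satisfying $\ddot c>4\dot c^2$, the origin is small-time stable with exponent $1$ for \eqref{sli}, \eqref{law-sli}.
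\end{theorem}

\begin{remark}
Admissible clocks include the periodic one equal to $1+(t/T)^2/10$ on $[0,T)$, for any $T>0$, and $1+\epsilon e^{-t}$, for any $\epsilon\in(0,1/4)$. The second gives a continuous law which converges to a stationary one.
\end{remark}

\begin{remark}
With $|u|\leq1$, no control steers $z=(0,0,\varrho^2)$ to $0$ in \eqref{uni} in time less than $\varrho$, since $|\dot z_3|\leq t$. Likewise \eqref{sli}, started with $y=\varrho^2$ and all other components zero, needs time at least $\varrho^{1/2}$, since $|\ddot y|\leq t^2/2$. The power $|\kappa|$ in Theorems~\ref{thm-uni}(i) and~\ref{thm-sli} can be chosen arbitrarily close to these open-loop limits.
\end{remark}

The first lemma controls the passage near an equilibrium.

\begin{lemma}\label{lem-pass}
Let $x_*>0$. On a compact interval, let $c$ be of class $C^2$ with values in $[1,2]$ and $\ddot c\geq4\dot c^2$. Let $x,y$ be of class $C^2$, with
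\begin{equation}\label{pass-hyp}
\ddot x=U,\qquad\ddot y\leq2yU/x,\qquad x_*/2\leq x\leq2x_*,\qquad y\geq\tfrac34x^2 .
\end{equation}
Then $\Pi:=x^2w-2xvy-x^4\dot c$ satisfies
\begin{equation}\label{Pidot}
\dot\Pi\leq-\tfrac12x^2v^2-x^4(\ddot c-4\dot c^2).
\end{equation}
Moreover, for every $\varepsilon>0$, the set $\{0<|\Pi|\leq\varepsilon\}$ has measure at most $C\varepsilon^{|\kappa|/(2+\kappa)}$, where $C$ depends only on $\kappa$ and $x_*$.
\end{lemma}
\noindent\textbf{Proof.}
We have $\dot\Pi=x^2(\ddot y-2yU/x)-2yv^2-4x^3v\dot c-x^4\ddot c$ and $|4x^3v\dot c|\leq x^2v^2+4x^4\dot c^2$. This gives \eqref{Pidot}.

Let $I$ be the interval $\{\lambda<\Pi\leq2\lambda\}$ or $\{\lambda<-\Pi\leq2\lambda\}$, and suppose its length $L$ is positive. By \eqref{Pidot}, $\int_Iv^2\leq C\lambda$. The function $D=y/x^2-c$ satisfies $x^4\dot D=\Pi$. So on the first or the last third $I'$ of $I$, $D$ has constant sign and $|x^2D|\geq\ell:=\lambda L/C$.

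Now $|\Phi-x^2D|\leq|v|^p/2$. At points of $I'$ where $|v|^p\leq\ell$, it follows that $\dot v=U$ has the sign of $D$ and $|\dot v|\geq(\ell/2)^\nu$. Let
\[
v_0=\min\left(\ell^{1/p},(\ell/2)^\nu L/12\right).
\]
During $I'$, $v$ crosses the band $[-v_0,v_0]$ at most once, and spends there a time at most $L/6$. Therefore $v_0^2L/6\leq C\lambda$. According to the value of $v_0$, this reads $(\lambda L)^{1+\kappa}L\leq C\lambda$ or $(\lambda L)^{1+2\kappa}L^3\leq C\lambda$. Both give $L\leq C\lambda^{|\kappa|/(2+\kappa)}$. It remains to sum over $\lambda=2^{-i}\varepsilon$, $i\geq1$. \hfill$\Box$

\medskip
We shall use a growth bound twice. Suppose $N(\xi(0))\leq1$, let $M(t)=\max(1,\max_{[0,t]}N)$, and suppose $\ddot x=U$ and $|\ddot y|\leq CM^{2+2\kappa}$. A component of $\xi$ of weight $r_i$ is then bounded on $[0,t]$ by $1+CtM(t)^{r_i+\kappa}$. Hence
\begin{equation}\label{growth}
M(t)^{|\kappa|}\leq1+Ct .
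\end{equation}

Next consider, for constant $c$, the reduced system
\begin{equation}\label{reduced}
\ddot x=U,\qquad\ddot y=U\bar\varphi .
\end{equation}
Its nonzero equilibria are the points $(x,0,c\{x\}^2,0)$ with $x\neq0$. Near each of them $\chi_0=0$ and $\chi_1=1$. We say that a solution \emph{rests} if it equals such a point on a time interval of positive length.

\begin{lemma}\label{lem-reduced}
For every small $\delta>0$ and every constant $c\in[1,2]$, each solution of \eqref{reduced} on $[0,+\infty)$ which does not rest satisfies $\inf_tN(\xi(t))=0$.
\end{lemma}
\noindent\textbf{Proof.}
Otherwise there are $\delta_j\to0$, $c_j\to c$ and solutions $\xi_j$ which do not rest, with $\inf N(\xi_j)>0$. After a time shift and a rescaling, $N(\xi_j(0))=1$ and $N(\xi_j)\geq1/2$ on $[0,+\infty)$. Note that
\[
|U\bar\varphi-\chi_0\Psi|\leq C\delta^\nu N^{2+2\kappa},
\]
with $C$ independent of $\delta$. By \eqref{growth}, a subsequence of $\xi_j$ converges locally uniformly to a locally Lipschitz $\xi$ with $N(\xi)\geq1/2$. We may assume that $\chi_0$, evaluated along $\xi_j$, converges weakly-$*$ to some $\vartheta$ with values in $[0,1]$. Then $\ddot x=U$ and $\ddot y=\vartheta\Psi$, and $\vartheta=1$ almost everywhere outside $B=\{t:\Phi(c,\xi(t))=0\}$.

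\emph{Step 1: the motion on $B$.} The set $B$ is covered by three closed sets, on each of which $y=c'\{x\}^2+c''\{v\}^p$, with $(c',c'')$ equal to $(c,1/2)$ or $(c\pm1/2,0)$. On $B$ we have $\dot v=0$. Differentiating twice gives, almost everywhere on each of these sets,
\[
w=2c'|x|v,\qquad\text{and}\qquad\vartheta\Psi=\dot w=2c'v^2\sgn x\quad\text{if }x\neq0 .
\]
But on $B$, $y$ has the sign of $x$ and $\Psi$ has the sign of $-y$. So, for almost every $t\in B$, either $x=0$, in which case $\Psi=0$, or $t$ belongs to the set $B_0$ of times at which $\xi$ is a nonzero equilibrium.

\emph{Step 2: the points of $B_0$ are isolated.} Let $t_1\in B_0$. By symmetry assume $x_*:=x(t_1)>0$. At $(c,\xi(t_1))$ we have $\Psi<0=U$. Nearby, $\chi_1=1$ and $\Psi<2yU/x$, so that $U\bar\varphi\leq2yU/x$ for every $\delta$. Hence, for large $j$, $\xi_j$ satisfies \eqref{pass-hyp} on a fixed neighborhood of $t_1$.

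The corresponding function $\Pi_j$ is nonincreasing. It vanishes at most once: otherwise \eqref{Pidot} gives $v_j=0$, and then $w_j=0$, on an interval, so that $\xi_j$ rests. Let $t_2\in B_0$ lie in this neighborhood. Then $\Pi_j(t_1)\to0$ and $\Pi_j(t_2)\to0$, so $\Pi_j\to0$ uniformly between $t_1$ and $t_2$. Lemma~\ref{lem-pass} forces $t_2=t_1$.

\emph{Step 3.} Thus $B_0$ is countable, and $\xi$ solves $\ddot x=U$, $\ddot y=\Psi$. For the second equation, the energy $w^2/2+|y|^{2+\kappa}/(2+\kappa)$ is nonincreasing, and its derivative vanishes only where $yw=0$. By LaSalle's principle and Theorem~\ref{thm-rosier}, $y=0$ after a finite time. From then on $v^2/2+c^\nu|x|^{1+2\nu}/(1+2\nu)$ is nonincreasing, and its derivative vanishes only where $xv=0$. So $\xi(t)\to0$, which contradicts $N(\xi)\geq1/2$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm-sli}.}
Fix $\delta$ as in Lemma~\ref{lem-reduced}. Let $\|\cdot\|$ be the norm of Lemma~\ref{lem-di}, and use the homogeneous norm $\rho_K=\max(N,\|(\varphi,\omega/K)\|)$, with $K\geq1$. For any constant $\varphi_*$, the pair $e=(\varphi-\varphi_*,\omega/K)$ solves \eqref{di} with
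\begin{equation}\label{dist}
d=\left(\varphi_*-\bar\varphi,\ -\bar\omega/K,\ \bar u/K^2\right).
\end{equation}
Take $\varphi_*=0$ and suppose $\rho_K(X(0))\leq1$. Lemma~\ref{lem-di} gives $\|(\varphi,\omega/K)\|\leq CM$. Thus \eqref{growth} applies, and
\begin{equation}\label{growth2}
\rho_K(X(t))\leq C(1+t)^{1/|\kappa|},
\end{equation}
with $C$ independent of $K$ and of the clock.

\emph{Claim.} There is $K_0\geq1$ with the following property. If $K\geq K_0$, and if $c\in C^2([0,K_0];[1,2])$ satisfies $\ddot c>4\dot c^2$ and $|\dot c|\leq1/K_0$, then every solution on $[0,K_0]$ with $\rho_K(X(0))\leq1$ meets $\{\rho_K<1/2\}$.

If not, there are gains $K_j\geq j$, such functions $c_j$ with $|\dot c_j|\leq1/j$, and solutions $X_j$ on $[0,j]$ with $\rho_{K_j}(X_j(0))\leq1$ and $\rho_{K_j}(X_j)\geq1/2$. By \eqref{growth2}, along a subsequence, $\xi_j\to\xi$ and $c_j\to c$ locally uniformly, with $c$ constant.

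We identify the limit by the usual singular perturbation argument. Given $t_0>0$, take $\varphi_*=\bar\varphi(c,\xi(t_0))$ in \eqref{dist}. Then $d$ is as small as we wish on a small neighborhood of $t_0$, for all large $j$. By Lemma~\ref{lem-di}, $e$ becomes correspondingly small within a time $C/K_j$. Therefore
\begin{equation}\label{fast}
\varphi_j\to\bar\varphi(c,\xi),\qquad\omega_j/K_j\to0\qquad\text{locally uniformly on }(0,+\infty),
\end{equation}
and $\xi$ solves \eqref{reduced}.

Suppose that $\xi$ rests on $[t_1,t_2]$, with $0<t_1<t_2$, at an equilibrium with $x=x_*$. By symmetry $x_*>0$. There $\bar\varphi=2cx_*\leq4x_*$. So, for large $j$, we have $\chi_0=0$ and $\chi_1=\chi_2=1$ along $X_j$ on $[t_1,t_2]$. The pair
\[
\left(\varphi_j-2y_j/x_j,\ (\omega_j-\bar\omega(\xi_j))/K_j\right)
\]
then solves \eqref{di} with $d=0$, so it vanishes on $[t_1+C/K_j,t_2]$. On that interval $\xi_j$ satisfies \eqref{pass-hyp}. By \eqref{Pidot} and $\ddot c_j>4\dot c_j^2$, the function $\Pi_j$ vanishes at most once. It also tends to $0$ uniformly, because $v_j$, $w_j$ and $\dot c_j$ do. This contradicts Lemma~\ref{lem-pass}.

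Hence $\xi$ does not rest, and $\inf_{t>0}N(\xi(t))=0$ by Lemma~\ref{lem-reduced}. But \eqref{fast} gives $1/2\leq\lim_j\rho_{K_j}(X_j(t))\leq CN(\xi(t))$ for every $t>0$. This contradiction proves the claim.

Now let $X$ be a solution for the given clock, with $\rho_K(X(s))=\varrho>0$. Then $t\mapsto\Lambda_{1/\varrho}X(s+\varrho^{|\kappa|}t)$ is a solution for $t\mapsto c(s+\varrho^{|\kappa|}t)$. This change of time preserves the inequality $\ddot c>4\dot c^2$. Assume $\varrho^{|\kappa|}\sup|\dot c|\leq1/K_0$. Unless a jump occurs first, the claim shows that $\rho_K$ is halved within a time $K_0\varrho^{|\kappa|}$, and \eqref{growth2} shows that it stays below $C\varrho$ meanwhile. Iterating and summing the geometric series gives \eqref{red} with $\theta=1$. Lemma~\ref{lem-red} ends the proof. \hfill$\Box$

\section*{Conclusion}
For the unicycle and the slider, Brockett's obstruction forces a continuous stabilizing law to depend on time, but it does not worsen the order of the settling time. Homogeneous laws with an arbitrarily slow clock reach the stationary rate $\varrho^{|\kappa|}$. A loss appears when the homogeneous law is required to be $C^2$ away from the origin, and for the unicycle the best rate is then $\varrho^{3|\kappa|/4}$. Two questions are not settled here. For the slider with $C^2$ laws we prove only the bound $\theta\leq9/10$. For the unicycle, we do not know whether $3/4$ can be attained, uniformly in the initial time, without jumps in time.

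\appendices
\section{Two auxiliary estimates}

\begin{lemma}\label{lem-green}
Let $M$ be a real $d\times d$ matrix whose Jordan blocks have size at most $k$. There is $C$ such that, for every $L\geq1$, some compact linear operator $\mathcal G$ on $C^0([0,L];\R^d)$ satisfies $(\mathcal Gf)'=M\mathcal Gf+f$ and $\|\mathcal G\|\leq CL^k$.
\end{lemma}
\noindent\textbf{Proof.}
Let $\pi$ be the spectral projection for the eigenvalues with positive real part, and set
\[
\mathcal Gf(\tau)=\int_0^\tau e^{(\tau-\sigma)M}(1-\pi)f(\sigma)\,d\sigma-\int_\tau^Le^{(\tau-\sigma)M}\pi f(\sigma)\,d\sigma .
\]
Both kernels are bounded by $CL^{k-1}$. Compactness follows from Ascoli's theorem. \hfill$\Box$

\medskip
The second estimate is an instance of the known input-to-state stability of homogeneous systems \cite{BPEP}.

\begin{lemma}\label{lem-di}
Let $\kappa\in(-1/2,0)$ and let $g$ be given by \eqref{defg}. There are a homogeneous norm $\|\cdot\|$ on $\R^2$, for the weights $(1,1+\kappa)$, and a constant $C_0$ with the following property. Let $K>0$ and suppose that, on $[t_0,t]$,
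\begin{equation}\label{di}
\dot e_1=Ke_2,\qquad\dot e_2=K\big(g(e_1+d_1,e_2+d_2)+d_3\big),
\end{equation}
where $|d_1|+|d_2|^{1/(1+\kappa)}+|d_3|^{1/(1+2\kappa)}\leq\varepsilon$ for some $\varepsilon\geq0$. Then $\|e(t)\|\leq\max(\|e(t_0)\|,C_0\varepsilon)$. Moreover $\|e(t)\|\leq C_0\varepsilon$ if $|\kappa|K(t-t_0)\geq C_0\|e(t_0)\|^{|\kappa|}$.
\end{lemma}
\noindent\textbf{Proof.}
For $d=0$ and $K=1$ the origin is asymptotically stable, by LaSalle's principle with the energy $e_2^2/2+|e_1|^{2+2\kappa}/(2+2\kappa)$, as in \cite{ACP}. Let $\|\cdot\|$ be the power of degree $1$ of the function $W$ of Theorem~\ref{thm-rosier}. On $\{\|e\|=1\}$, its derivative along \eqref{di} is at most $-K/C$ for $d=0$, and hence for small $d$. By homogeneity there is $C_0$ such that $\frac d{dt}\|e\|\leq-K\|e\|^{1+\kappa}/C_0$ whenever $\|e\|>C_0\varepsilon$. Both assertions follow by integration. \hfill$\Box$

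\begin{thebibliography}{99}
\bibitem{ACP} B. d'Andr\'ea-Novel, J.-M. Coron, and W. Perruquetti. Small-time stabilization of nonholonomic or underactuated mechanical systems: the unicycle and the slider examples. arXiv:1905.11132, 2019.
\bibitem{BPEP} E. Bernuau, A. Polyakov, D. Efimov, and W. Perruquetti. Verification of ISS, iISS and IOSS properties applying weighted homogeneity. \emph{Systems Control Lett.}, 62, 2013.
\bibitem{BB05} S. P. Bhat and D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. \emph{Math. Control Signals Systems}, 17, 2005.
\bibitem{Brockett} R. W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{Coron92} J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. \emph{Math. Control Signals Systems}, 5, 1992.
\bibitem{Coron95} J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. \emph{SIAM J. Control Optim.}, 33, 1995.
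\bibitem{CR} J.-M. Coron and I. Rivas. Quadratic approximation and time-varying feedback laws. \emph{SIAM J. Control Optim.}, 55, 2017.
\bibitem{GHZ} V. Grushkovskaya, M. Hrani\v{c}kov\'a, and A. Zuyev. Hyperexponential stabilization of nonholonomic systems by oscillating controls. arXiv:2611.15324, 2026.
\bibitem{Guilleron} J.-P. Guilleron. PhD thesis, 2016, as cited in \cite{ACP}.
\bibitem{MM} R. T. M'Closkey and R. M. Murray. Exponential stabilization of driftless nonlinear control systems using homogeneous feedback. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{MS} P. Morin and C. Samson. Time-varying exponential stabilization of a rigid spacecraft with two control torques. \emph{IEEE Trans. Automat. Control}, 42, 1997.
\bibitem{PT} C. Prieur and E. Tr\'elat. Robust optimal stabilization of the Brockett integrator via a hybrid feedback. \emph{Math. Control Signals Systems}, 17, 2005.
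\bibitem{Rosier} L. Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. \emph{Systems Control Lett.}, 19, 1992.
\bibitem{Samson} C. Samson. Velocity and torque feedback control of a nonholonomic cart. In \emph{Advanced Robot Control}. Springer, 1991.
\bibitem{Takens} F. Takens. Singularities of vector fields. \emph{Publ. Math. IH\'ES}, 43, 1974.
\bibitem{Zabczyk} J. Zabczyk. Some comments on stabilizability. \emph{Appl. Math. Optim.}, 19, 1989.
\bibitem{ZZHD} K.-K. Zhang, B. Zhou, M. Hou, and G.-R. Duan. Prescribed-time control of high-order nonholonomic systems in chained form by time-varying feedback. \emph{Systems Control Lett.}, 166, 2022.
\end{thebibliography}
\end{document}
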